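\documentclass[12pt,oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[One nodal observable for the Ginzburg-Landau equation]{Feedback control with a single nodal observable for stabilizing the complex Ginzburg-Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that one real nodal observable, the real part of the solution at an arbitrary interior point, is enough to steer the complex Ginzburg-Landau equation to zero, or to any prescribed bounded solution, at any exponential rate. We treat nonlinearities $|u|^pu$ with $p$ even, on smooth bounded domains of any dimension, with Dirichlet conditions. The controller acts on finitely many Fourier modes and is the sum of a small probing force and a time-dependent linear filter of the observation. It can be designed for any given ball of initial data. It works for all initial data under a dissipativity condition which the cubic equation always satisfies in dimensions one and two. When tuned to measurement errors of small size $\delta$, it reaches the accuracy $O(\delta^\theta)$ for any given $\theta<1/(p+1)$. If an unstable eigenfunction vanishes at the node, then no feedback based on this observable stabilizes the linearized equation, and the threshold $1/(p+1)$ is optimal for the zero solution.
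\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper is about the number of measurements needed to control the complex Ginzburg-Landau equation (CGLE), the standard amplitude equation for oscillatory instabilities in extended media \cite{AK}. We write it as
\begin{equation}\label{CGLE}
u_t-(\lambda+i\alpha)\Delta u+(\kappa+i\beta)|u|^pu-\gamma u=f\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,
\end{equation}
where $f$ is the control. Throughout, $\lambda,\kappa,\gamma>0$, $\alpha,\beta\in\R$, $p\ge2$ is an even integer, and $\Omega\subset\R^n$, $n\ge1$, is bounded, connected and smooth. We denote by $\omega_k$ and $\lambda_k$ the real eigenfunctions and the eigenvalues of the Dirichlet operator $-\Delta$, and by $H_N$ the complex span of $\omega_1,\dots,\omega_N$. The modes with $\lambda_k<\gamma/\lambda$ are unstable, and their number is of order $(\gamma/\lambda)^{n/2}$ for large $\gamma/\lambda$.

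Azouani and Titi \cite{AT} showed that dissipative equations can be stabilized by feeding back finitely many Fourier modes, volume elements or nodal values. Kalantarova and \"Ozsar{\i} \cite{KO} carried this out for the CGLE. They also steered solutions to any solution of the non-controlled equation, under a restriction on $\beta$. Their Fourier controller measures every unstable mode, and their nodal controller, which is posed on an interval, needs more than $2|\Omega|\sqrt{\gamma/\lambda}$ nodes. Later work includes observers for semilinear parabolic equations with sufficiently many sensors \cite{Rod}, output feedback in several dimensions with a suitably designed placement of sensors \cite{LZHP}, and boundary stabilization of the one dimensional CGLE with as many Fourier modes as there are unstable ones \cite{MOY}. For a linear one dimensional model, boundary measurements suffice \cite{ASKF}.

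The theory of determining parameters suggests that much less information might be enough. Two nearby nodes are determining for the one dimensional CGLE \cite{Kuk}. For a large class of parabolic equations with finitely many equilibria, a single generic polynomial functional of the whole state is determining \cite{KKZ}. These results, however, do not provide a controller based on a prescribed node in a multidimensional domain.

There is a classical obstruction to such a controller (cf.\ \cite{Sak}). Fix the node $x_0\in\Omega$, and suppose that
\begin{equation}\label{hidden}
\psi(x_0)=0\ \text{ for an eigenfunction $\psi$ with eigenvalue }\lambda_k<\gamma/\lambda .
\end{equation}
This holds for every $x_0$ if an unstable eigenvalue is multiple, for instance in a disc with $\gamma>\lambda\lambda_2$. Adding $e^{(\gamma-(\lambda+i\alpha)\lambda_k)t}\psi$ to a solution of the linearized equation changes neither the control nor the measurement. Hence no feedback of any kind which reads only this node stabilizes the linearized equation.

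We show that the nonlinearity removes this obstruction. Two weak, rapidly oscillating forces, mixed by the term $|u|^pu$, produce a beat whose amplitude is to leading order linear in the unknown state. For suitable spatial profiles, the amplitude of the beat at $x_0$ is a prescribed derivative of $u$ at $x_0$. Different derivatives can be sent at different frequencies, and finitely many of them approximately determine the state.

With $\re u(x_0,t)$ as the only measurement of $u$, we obtain the following results. None of them requires a genericity assumption on $\Omega$, $x_0$ or the coefficients.
\begin{enumerate}
\item Under a small probing force, a linear filter recovers the difference of two solutions with data in a given ball, with an arbitrarily small error relative to the initial difference (Theorem \ref{recover}).
\item Solutions with data in a given ball can be steered at any exponential rate to any prescribed solution which stays in that ball, in particular to zero. A known small error bound $\delta$ for the measurement leads to the accuracy $O(\delta^\theta)$, for any given $\theta<1/(p+1)$ (Theorem \ref{steer1}). The result is global under a dissipativity condition, which holds for all coefficients if $np\le4$ (Corollary \ref{global}).
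\item The target may also be unknown and observed only at the node, provided that it is subject to the same small periodic probing force (Theorem \ref{steer2}).
\item Under \eqref{hidden}, no feedback stabilizes zero with a worst-case accuracy better than $c\,\delta^{1/(p+1)}$ (Theorem \ref{lower}).
\end{enumerate}
It is the number of observables that is reduced to one. The number of controlled modes still depends on the parameters, the gains are large, and some constants come from a compactness argument.

Several ideas have precedents. Exciting a system which is unobservable at the target, and alternating between observation and control, goes back to Coron \cite{Cor} and Shim and Teel \cite{ST} in finite dimensions; see also \cite{BGSS}. Nonlinear interactions of small sources are used to recover coefficients in inverse problems \cite{KLU}, even from one measurement point \cite{SaT}. Mixing of oscillating forces underlies the controllability method of \cite{AS}. Spatial analyticity was combined with nodal values in \cite{FR}, and correcting low modes at discrete times is as in \cite{HOT}. The main new ingredient is Lemma \ref{identity}, which makes the decoding linear and independent of the unknown solution.

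\begin{rem}[\emph{Solutions and notation}]\label{wp}
Let $X$ be the space of continuous functions on $\overline\Omega$ vanishing on $\partial\Omega$, with the supremum norm $\|\cdot\|$. The operator $(\lambda+i\alpha)\Delta$ generates an analytic semigroup on $X$ \cite{Ouh}; let $M_0\ge1$ bound its norm for $0\le t\le1$. Solutions are mild solutions in $X$, with $f\in L^\infty_{\rm loc}([0,\infty);X)$. We call them \emph{free} if $f=0$. By the contraction principle, for each $R>0$ there are $T\in(0,\frac12]$ and $C_0\ge1$ with the following property. Solutions with $\|u(0)\|\le R+1$ and $\sup\|f\|\le1$ exist on $[0,2T]$ and are bounded there by $C_0$, and any two of them satisfy
\begin{equation}\label{lip}
\|u_1(t)-u_2(t)\|\le C_0\big(\|u_1(0)-u_2(0)\|+\sup\|f_1-f_2\|\big).
\end{equation}
The eigenfunction expansion of a function in $C_c^\infty(\Omega)$ converges in $C^\infty(\overline\Omega)$. Therefore $\bigcup_NH_N$ is dense in $X$, and its elements realize every Taylor polynomial of a given order at $x_0$.
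\end{rem}

\section{Recovering the state from one nodal observable}
In this section, we compare two solutions of \eqref{CGLE} driven by the same small force. We fix $R>0$ and take $T$ from Remark \ref{wp}. The following estimate will play the role that the interpolant inequality plays in \cite{AT,KO}.

\begin{thm}[Recovery]\label{recover}
For every $\eta>0$ there is $N$ with the following property. Let $\tau\in(0,T/2)$ be sufficiently small and let $\sigma>p$. Then for all sufficiently small $\eps>0$ there are $h_\eps,g_\eps\in C_c^\infty((T-\tau,T);H_N)$, with
$$\sup\|h_\eps\|\le\eps,\qquad \sup\|g_\eps\|\le\eps^{-\sigma},$$
such that any two solutions $u,v$ of \eqref{CGLE} with $f=h_\eps$ and $\|u(0)\|,\|v(0)\|\le R+1$ satisfy
\begin{equation}\label{rec}
\Big\|u(T)-v(T)-\int_0^Tg_\eps(t)\re(u-v)(x_0,t)\,dt\Big\|\le\eta\|u(0)-v(0)\|.
\end{equation}
\end{thm}

For the proof we put $x_0=0$ and identify the values of $u$ with vectors in $\R^2$. The observable becomes the first coordinate $[u]_1$, and the equation becomes
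$$u_t=A\Delta u+F(u)+f,\qquad F(u)=\gamma u-B\cN(u),\qquad \cN(u)=|u|^pu.$$
Here $A$ and $B$ are the real invertible matrices of multiplication by $\lambda+i\alpha$ and $\kappa+i\beta$, and $\cN$ is a homogeneous polynomial map of degree $p+1$. In the rest of this section, $i$ is used only to complexify real vector spaces.

The force will have the form $h=\zeta_t-A\Delta\zeta$ with $\zeta\in C_c^\infty((T-\tau,T);H_N)$. We may assume that $d:=\|u(0)-v(0)\|>0$. Put
$$V(u,v)=\int_0^1F'(v+s(u-v))\,ds,\qquad Z=\Big(u-\zeta,\ v-\zeta,\ \frac{u-v}{d}\Big).$$
Letting $2\times2$ matrices act on each entry of a triple, we have
\begin{equation}\label{Z}
Z_t=A\Delta Z+G(Z,\zeta),
\end{equation}
where $G$ is the polynomial map
$$G(Z,\zeta)=\big(F(Z^1+\zeta),\ F(Z^2+\zeta),\ V(Z^1+\zeta,Z^2+\zeta)Z^3\big).$$
Let $Z_0$ be the solution of \eqref{Z} with $\zeta=0$ and the same initial value, and let $z$ be its third entry. By Remark \ref{wp}, $Z_0$ is bounded on $[0,T]$. By parabolic regularity \cite[Chapter VII]{LSU}, each derivative of $Z_0$ is bounded on $\overline\Omega\times[T/2,T]$. These bounds, and all bounds in this section, are uniform in the initial data $u(0),v(0)$.

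\subsection{Reduction to finitely many derivatives}
Let $J_k\phi$ denote the collection of the derivatives of $\phi$ at $0$ of order at most $k$.

\begin{lem}\label{jets}
For every $\eta>0$ there are $k_0$, $N$ and a real-linear map $\mathcal R$ with values in $H_N$, all independent of the initial data, such that $\|z(T)-\mathcal RJ_{k_0}z(T)\|\le\eta/2$.
\end{lem}

\begin{proof}
We first check that $z(T)$ is uniformly analytic on compact subsets of $\Omega$, using the parameter trick of \cite{Ang,EPS}. For $\chi\in C_c^\infty(\Omega)$ and small $s\in\R^n$, the function
$$W_s(x,t)=Z_0\big(x+(t-T/2)\chi(x)s,\,t\big),\qquad T/2\le t\le T,$$
has the same initial and boundary values as $Z_0$. It solves
$$\partial_tW_s=A\Delta W_s+\mathcal D_sW_s+G(W_s,0),$$
where $\mathcal D_s$ is a second order operator in $x$ whose coefficients are holomorphic in $s$ near $0$ and vanish at $s=0$. Consider this problem in the parabolic Sobolev space $W^{2,1}_q$, $q>n+2$. Its linearization at $(0,Z_0)$ has a uniformly bounded inverse. By the holomorphic implicit function theorem, $s\mapsto W_s$ extends to a uniformly bounded holomorphic function on a complex ball of fixed radius. Evaluating at $t=T$ where $\chi=1$, we get for each compact $\Omega'\subset\Omega$ and all multi-indices $\mathbf j$
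\begin{equation}\label{cauchy}
\sup_{\Omega'}|\partial_x^{\mathbf j}z(T)|\le C_{\Omega'}^{|\mathbf j|+1}\,\mathbf j!.
\end{equation}

Let $\mathcal C$ be the closed convex hull in $X$ of all the functions $\pm z(T)$. It is bounded in every $C^k(\overline\Omega)$, so it is compact and each $J_k$ is continuous on it. Its elements satisfy \eqref{cauchy} and are therefore analytic in the connected set $\Omega$. Put $\eta'=\eta/8$. The compact sets $\{\phi\in\mathcal C:J_k\phi=0,\ \|\phi\|\ge\eta'\}$ decrease with $k$ and have empty intersection. Hence one of them, say for $k=k_0$, is empty.

Give the real span of $\mathcal C$ the norm whose unit ball is $\mathcal C$, and fix $x\in\Omega$. On the kernel of $J_{k_0}$, each coordinate of $\phi\mapsto\phi(x)$ has norm at most $\eta'$. Extend this restriction by the Hahn-Banach theorem and subtract the extension. What remains vanishes on the kernel, so it is a linear function of $J_{k_0}\phi$. This gives a linear map $l_x$ with
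$$|\phi(x)-l_xJ_{k_0}\phi|\le2\eta',\qquad\phi\in\mathcal C.$$
By equicontinuity and the boundary condition, there are finitely many points $x_j\in\Omega$ and functions $\chi_j\ge0$ in $C_c^\infty(\Omega)$ such that $\sum\chi_j\le1$ and $\|\phi-\sum\chi_j\phi(x_j)\|\le\eta'$ on $\mathcal C$. Then $\|\phi-\sum\chi_jl_{x_j}J_{k_0}\phi\|\le3\eta'$ on $\mathcal C$. It remains to replace each $\chi_j$ by a long enough partial sum of its eigenfunction expansion.
\end{proof}

\subsection{Profiles which select one derivative}
A signal of frequency $\nu$ reaches the node through the operator $(i\nu-\cL)^{-1}$, where
$$\cL=A\Delta+Q(x,t)-\partial_t,\qquad Q=\partial_ZG(Z_0,0).$$
The potential $Q$ is unknown to the controller. We now construct profiles for which it drops out.

Let $\pi$ be the minimal polynomial of $A$. It has degree at most two and simple roots, so the real matrix $D=2A^2\pi'(A)$ is invertible. For $k\ge0$ and a unit vector $\xi\in\R^n$, write $\partial_\xi=\xi\cdot\nabla$ and define $b_l$ and $P_{k,\xi,\nu}$ by
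$$(s\,\pi(s))^k=\sum_{l=k}^{3k}b_ls^l,\qquad P_{k,\xi,\nu}(x)=\sum_{l=k}^{3k}b_l\,(i\nu)^{l+1}\frac{(\xi\cdot x)^{2l-k}}{(2l-k)!}.$$

\begin{lem}\label{identity}
If $L\ge3k$, $\nu\ge1$ and $W(x,t)$ is smooth, then
$$\sum_{q=0}^{L}(i\nu)^{-q-1}\cL^q(P_{k,\xi,\nu}W)\big|_{x=0}=D^k\partial_\xi^kW\big|_{x=0}+O(\nu^{-1}).$$
The implied constant depends on $Q$ and $W$ only through bounds for finitely many of their derivatives at $(0,t)$.
\end{lem}

\begin{proof}
Consider the operator-valued polynomial
$$\cL_s=s^2e^{-\xi\cdot x/s}\cL\, e^{\xi\cdot x/s}=A+2sA\partial_\xi+s^2\cL.$$
Expanding the exponential shows that $\frac1{m!}\cL^q((\xi\cdot x)^mW)|_{x=0}$ is the coefficient of $s^{2q-m}$ in $\cL_s^qW|_{x=0}$.

We collect the terms of the sum according to the power $(i\nu)^j$, where $j=l-q$. The terms with $j<0$ are $O(\nu^{-1})$. The terms with $j>k/2$ vanish, because then $2q<2l-k$. For $0\le j\le k/2$, the factor of $(i\nu)^j$ is the coefficient of $s^{k-2j}$ in
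$$\sum_{l=k}^{3k}b_l\cL_s^{l-j}W\big|_{x=0}=\cL_s^{k-j}\pi(\cL_s)^kW\big|_{x=0}.$$
Since $\pi(A)=0$ and $A$ commutes with $A\partial_\xi$, we have $\pi(\cL_s)=2sA\pi'(A)\partial_\xi+O(s^2)$. Thus
$$\cL_s^{k-j}\pi(\cL_s)^k=s^kA^{k-j}(2A\pi'(A))^k\partial_\xi^k+O(s^{k+1}).$$
The coefficient of $s^{k-2j}$ is zero for $j>0$, and is $D^k\partial_\xi^k$ for $j=0$.
\end{proof}

\subsection{Proof of Theorem \ref{recover}}
\emph{Step 1: the probe.} For a unit vector $c\in\R^2$ we have $\cN'(c)=I+p\,cc^{\mathsf T}$, and these matrices span all symmetric matrices. Hence the first rows of the matrices $D^kB\cN'(c)$ span $\R^2$ for each $k$. Also, the operators $\partial_\xi^k$ span all derivatives of order $k$. The map in Lemma \ref{jets} can therefore be written as
\begin{equation}\label{ell}
\mathcal RJ_{k_0}\phi=\sum_{j=1}^J\ell_j(\phi)\varphi_j,\qquad \ell_j(\phi)=\big[D^{k_j}B\cN'(c_j)\partial_{\xi_j}^{k_j}\phi(0)\big]_1,
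\end{equation}
with $k_j\le k_0$ and $\varphi_j\in H_N$.

Put $L=3k_0+1$. After increasing $N$, choose a linear map $E$ from scalar polynomials of degree at most $2L$ to scalar combinations of $\omega_1,\dots,\omega_N$ such that $J_{2L}EP=J_{2L}P$. This fixes $N$. Take $\chi\in C_c^\infty(T-\tau,T)$ with $\chi\ge0$ and $\int\chi^{p+1}dt=1$. The time derivatives of $\ell_j(z(t))$ are bounded, so for all sufficiently small $\tau$ Lemma \ref{jets} gives
\begin{equation}\label{avg}
\Big\|z(T)-\sum_{j=1}^J\varphi_j\int\chi^{p+1}\ell_j(z(t))\,dt\Big\|\le\frac{3\eta}4.
\end{equation}
From now on $\tau$ and $\chi$ are fixed, and $\nu$ is a large parameter. Set
$$\Lambda=\nu^{L+1},\qquad\Lambda_j=p^{2j}\Lambda,\qquad\Lambda_j'=j\nu-(p-1)\Lambda_j,$$
$$\phi_0=E1,\qquad\phi_j=\nu^{-L}EP_{k_j,\xi_j,j\nu},\qquad 1\le j\le J.$$
The functions $\phi_j$ stay bounded in a fixed finite dimensional space. With a small amplitude $a>0$, we define
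\begin{equation}\label{probe}
\zeta=a\,\chi(t)\sum_{j=1}^J\Big(\phi_0e^{i\Lambda_jt}+\phi_je^{i\Lambda_j't}+\text{complex conjugate}\Big)c_j .
\end{equation}
We abbreviate this as $\zeta=a\sum_{l=1}^{4J}e^{i\varpi_lt}\Psi_l$, where $\varpi=(\varpi_l)$ lists the frequencies $\pm\Lambda_j,\pm\Lambda_j'$.

\emph{Step 2: expansion in the amplitude.} Duhamel's formula for \eqref{Z} is a polynomial equation for $(a,Z)\in\R\times C([0,T];X^3)$, with bounds independent of $\nu$. By Gronwall's inequality, its derivative in $Z$ at $(0,Z_0)$ has a uniformly bounded inverse. Hence $Z$ has a Taylor expansion in $a$ whose remainder is uniform in $\nu$. Comparing powers of $a$ and using linearity, we get, in the supremum norm,
\begin{equation}\label{taylor}
Z=\sum_{|\bm|\le p}a^{|\bm|}e^{i(\bm\cdot\varpi)t}Y_\bm+O(a^{p+1}),\qquad\bm\in\mathbb N_0^{4J}.
\end{equation}
Here $Y_0=Z_0$. For $\bm\ne0$, $Y_\bm$ is the solution of
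\begin{equation}\label{amp}
(i\,\bm\cdot\varpi-\cL)Y_\bm=G_\bm
\end{equation}
which vanishes on $\partial\Omega$ and for $t\le T-\tau$. The source $G_\bm$ is the coefficient of the monomial $s^\bm$, $s=(s_1,\dots,s_{4J})$, in
\begin{equation}\label{source}
G\Big(Z_0+\sum_{0<\bm'<\bm}s^{\bm'}Y_{\bm'},\ \sum_ls_l\Psi_l\Big),
\end{equation}
where multi-indices carry the componentwise partial order.

Call a function on $\Omega\times[T/2,T]$ \emph{tame} if each of its time derivatives is bounded, and each of its space-time derivatives is bounded over compact subsets of $\Omega$, uniformly in $\nu$ and in the data. This includes the derivative of order zero. The functions $Z_0$, $Q$ and $\Psi_l$ are tame, and so are products of tame functions.

We claim that every $Y_\bm$ is tame. By induction we may assume that $G_\bm$ is tame. The function $e^{i(\bm\cdot\varpi)t}Y_\bm$ solves $(\partial_t-A\Delta-Q)Y=e^{i(\bm\cdot\varpi)t}G_\bm$. Duhamel's formula bounds it in the supremum norm. Interior $W^{2,1}_q$ estimates, applied after differentiating in $x$, bound its spatial derivatives locally. Neither estimate involves time derivatives of the source, so both are independent of the frequency. Now differentiate \eqref{amp} in $t$. The function $\partial_tY_\bm$ solves the same problem with source $\partial_tG_\bm+Q_tY_\bm$, so the same bounds hold for it. Repeating the argument proves the claim.

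\emph{Step 3: the frequencies.} For $|\bm|\le p$ there are integers $n_j,n_j'$ with $\sum(|n_j|+|n_j'|)\le|\bm|$ and
$$\bm\cdot\varpi=\sum_j(n_j\Lambda_j+n_j'\Lambda_j')=\Lambda\sum_j\big(n_j-(p-1)n_j'\big)p^{2j}+\nu\sum_jjn_j'.$$
We have $\sum|n_j-(p-1)n_j'|<p^2$. So the factor of $\Lambda$ is a nonzero integer, and $|\bm\cdot\varpi|\ge\Lambda/2$, unless $n_j=(p-1)n_j'$ for all $j$. In that case $p\sum|n_j'|\le|\bm|\le p$, and the frequency is $0$ or $\pm j\nu$ for some $j$.

The frequency $j\nu$ occurs for exactly one index $\bm_j$, which uses $\Lambda_j$ exactly $p-1$ times and $\Lambda_j'$ once. Every other index satisfies $|\bm\cdot\varpi-j\nu|\ge\nu$. Since the amplitudes are tame, integration by parts in \eqref{taylor} gives, for every $M$,
\begin{equation}\label{demod}
\int\chi e^{-ij\nu t}Z(0,t)\,dt=a^p\int\chi Y_{\bm_j}(0,t)\,dt+O(\nu^{-M}+a^{p+1}).
\end{equation}

\emph{Step 4: the amplitude of the beat.} If $0<\bm'<\bm_j$, then $|\bm'\cdot\varpi|\ge\Lambda/2$. By \eqref{amp} and tameness,
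$$Y_{\bm'}=(i\,\bm'\cdot\varpi)^{-1}(G_{\bm'}+\cL Y_{\bm'})=O(\Lambda^{-1})$$
near $x=0$, together with all derivatives. The terms of $G_{\bm_j}$ which contain no such factor come from the part of $G(Z_0,\zeta)$ of degree $p$ in $\zeta$. By homogeneity of $\cN$, this part is $-B\cN'(\zeta)Z_0$. Moreover $\cN'((s+s')c_j)=(s+s')^p\cN'(c_j)$ for scalars $s,s'$. Therefore
$$G_{\bm_j}=-p\,\chi^p\phi_0^{p-1}\phi_j\,B\cN'(c_j)Z_0+O(\Lambda^{-1})$$
near $x=0$, together with all derivatives. Iterating \eqref{amp} gives the pointwise identity
$$Y_{\bm_j}=\sum_{q=0}^L(ij\nu)^{-q-1}\cL^qG_{\bm_j}+(ij\nu)^{-L-1}\cL^{L+1}Y_{\bm_j}.$$
At $x=0$ the last term is $O(\nu^{-L-1})$. In the sum we may replace $\phi_0^{p-1}\phi_j$ by $\nu^{-L}P_{k_j,\xi_j,j\nu}$, because their derivatives at $0$ agree up to order $2L$. Lemma \ref{identity} now yields
\begin{equation}\label{beat}
Y_{\bm_j}(0,t)=-p\,\nu^{-L}\chi^pD^{k_j}B\cN'(c_j)\partial_{\xi_j}^{k_j}Z_0(0,t)+O(\nu^{-L-1}).
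\end{equation}

\emph{Step 5: conclusion.} Since $\sigma>p$, there is an integer $S>L+2$ with $\sigma(S-L-2)\ge L+pS+1$. Given a small $\eps$, define $\nu$ by $\eps=\nu^{L+2-S}$, and set $a=\nu^{-S}$ and
$$h_\eps=\zeta_t-A\Delta\zeta,\qquad g_\eps(t)=-\frac{\nu^L}{p\,a^p}\,\chi(t)\sum_{j=1}^J\cos(j\nu t)\,\varphi_j .$$
Both functions take values in $H_N$. For large $\nu$ we have $\|h_\eps\|\le Ca\Lambda\le\eps$ and $\|g_\eps\|\le C\nu^{L+pS}\le\eps^{-\sigma}$.

Insert \eqref{beat} into \eqref{demod} with $M=L+pS+1$, and take the real part of the first coordinate of the third entry. The leading term in \eqref{beat} is real, so by \eqref{ell}
$$\frac1d\int g_\eps(t)\,[u-v]_1(0,t)\,dt=\sum_{j=1}^J\varphi_j\int\chi^{p+1}\ell_j(z(t))\,dt+O(\nu^{-1}).$$
Finally, $(u(T)-v(T))/d=z(T)+O(a)$ by \eqref{taylor}. Together with \eqref{avg}, this proves \eqref{rec} for large $\nu$. \qed

\section{Steering solutions with one nodal observable}
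In this section, we study \eqref{CGLE} with $u(0)=u_0$ and the controller
\begin{equation}\label{fb}
f(t)=h(t)-\int_0^tK(t,s)\big(y(s)-r(s)\big)\,ds,
\end{equation}
\begin{equation}\label{obs}
y(t)=\re u(x_0,t)+e(t),\qquad|e(t)|\le\delta.
\end{equation}
Here $e$ is an unknown measurable error, and $r$ is a real reference signal associated with the target. The probing force $h$ and the kernel $K$ take values in $H_N$, and $K(t,s)=0$ unless $0<t-s\le1$.

\begin{thm}[Steering to any solution]\label{steer1}
Let $R,\omega>0$ and $0<\theta<1/(p+1)$. There are $N$ and $C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $0\le\delta\le\eps_0^{1/\theta}$, one can choose $h$ and $K$ with the following property. For every free solution $v$ with $\sup_{t\ge0}\|v(t)\|\le R$ there is a reference signal $r$ such that, for all $\|u_0\|\le R$ and all errors $|e|\le\delta$, the problem \eqref{CGLE}, \eqref{fb}, \eqref{obs} has a unique global solution, and
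\begin{equation}\label{main}
\|u(t)-v(t)\|+\|f(t)\|\le Ce^{-\omega t}\big(\|u_0-v(0)\|+\eps\big)+C\delta^\theta
\end{equation}
for $t\ge0$.
\end{thm}

The choice $v=0$, $\delta=0$ gives exponential decay of both the solution and the control. There is no restriction on $n$, $\alpha$ or $\beta$, and the free solution starting from $u_0$ is not assumed to be global.

\begin{cor}[Global steering]\label{global}
Suppose that
\begin{equation}\label{diss}
|\alpha|(q-2)\le2\lambda\sqrt{q-1}\quad\text{for some }q\ge2\text{ with }q>np/2.
\end{equation}
This always holds if $np\le4$, and it holds for $n=3$, $p=2$ if $|\alpha|<2\sqrt2\lambda$. Let $\omega>0$ and $0<\theta<1/(p+1)$. There are $N$ and $C$, and for each sufficiently small $\delta\ge0$ a pair $h,K$, such that
$$\|u(t)-v(t)\|+\|f(t)\|\le C\big(e^{-\omega t}+\delta^\theta\big),\qquad t\ge1,$$
for all $u_0\in X$, all errors $|e|\le\delta$ and all free solutions $v$, each with its own reference signal.
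\end{cor}

In these results the reference signal is computed from the desired solution. If the target is subject to the probing force too, then its own nodal observable can serve as the reference, and nothing else about it needs to be known except a bound.

\begin{thm}[Steering to an unknown solution]\label{steer2}
Let $R,\omega>0$ and $\sigma>p$. There are $N$ and $C,\eps_0>0$ such that, for every $0<\eps\le\eps_0$, one can choose time-periodic $h$ and $K$, with $\sup\|h\|\le\eps$, for which the following holds. Let $v$ solve \eqref{CGLE} with force $h$ and $\sup_{t\ge0}\|v(t)\|\le R$, and put $r(t)=\re v(x_0,t)$. If $\|u_0\|\le R$ and $\delta\le\eps^{\sigma+1}$, then the solution of \eqref{CGLE}, \eqref{fb}, \eqref{obs} is global and
$$\|u(t)-v(t)\|\le Ce^{-\omega t}\|u_0-v(0)\|+C\eps^{-\sigma}\delta,\qquad t\ge0.$$
\end{thm}

\subsection{Construction of the controller}
Fix $R$, $\omega$ and $\sigma>p$. With the constants of Remark \ref{wp}, put $C_2=2M_0+C_0+1$ and choose $\eta>0$ so that
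$$C_2\eta\le\min\Big\{\frac{e^{-\omega}}2,\ \frac1{8R+8}\Big\}.$$
Take $N$ from Theorem \ref{recover}. Then take $\tau$ as small as required by that theorem and by the proof of the next lemma. Finally take $\eps_0\le1/(4C_2)$ so small that Theorem \ref{recover} applies for $\eps\le\eps_0$.

Let $T_*=T+\tau\le1$ and $t_m=mT_*$. Given a sequence $\eps_m\in(0,\eps_0]$, we set
$$h(t)=h_{\eps_m}(t-t_m)\quad\text{for }t_m\le t<t_{m+1},$$
$$K(t,s)=\tau^{-1}g_{\eps_m}(s-t_m)\quad\text{for }t_m\le s\le t_m+T<t<t_{m+1},$$
and $K=0$ otherwise. Thus each period consists of an observation followed by a short correction. The closed loop is solved successively on these intervals, so its solution is unique.

\begin{lem}\label{period}
Let $\tilde v$ solve \eqref{CGLE} with force $h$ on $[t_m,t_{m+1}]$, and let $r(t)=\re\tilde v(x_0,t)$ there. Suppose that $\|u(t_m)\|,\|\tilde v(t_m)\|\le R+1$ and $\delta\le\eps_m^{\sigma+1}$. Put $d=\|u(t_m)-\tilde v(t_m)\|$. Then $u$ exists on $[t_m,t_{m+1}]$ and satisfies $\|u-\tilde v\|+\|f-h\|\le C(d+\eps_m^{-\sigma}\delta)$ there. Moreover,
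$$\|u(t_{m+1})-\tilde v(t_{m+1})\|\le\min\Big\{\frac12,\ \frac{e^{-\omega}}2d+C_2\eps_m^{-\sigma}\delta\Big\}.$$
\end{lem}

\begin{proof}
Shift time so that $t_m=0$, and put $b=\eta d+\eps_m^{-\sigma}\delta$. Since $d\le2R+2$, we have $C_2b\le\frac12$. On $[0,T]$ both solutions have the force $h$, so \eqref{lip} applies. Let $\phi=\int_0^Tg_{\eps_m}(y-r)\,dt\in H_N$. By Theorem \ref{recover},
$$\|u(T)-\tilde v(T)-\phi\|\le b,\qquad\|\phi\|\le C_0d+b.$$
On $(T,T_*)$ we have $f=-\phi/\tau$ and $h=0$. Let $\vartheta(t)=(T_*-t)/\tau$. The function $w=u-\tilde v-\vartheta\phi$ satisfies $\|w(T)\|\le b$ and
$$w_t=A\Delta w+\vartheta A\Delta\phi+F(u)-F(\tilde v).$$
As long as $\|w\|\le1$, the solution $u$ is bounded by a constant determined by $R$. Duhamel's formula then gives
$$\sup\|w\|\le M_0b+C_1\tau\big(\|\phi\|+\sup\|w\|\big),$$
where $C_1$ depends on $R$ and $N$ but not on $\tau$. We require $C_1\tau\le\eta/2$, and obtain
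$$\sup\|w\|\le2M_0b+\eta\|\phi\|\le C_2b\le\tfrac12.$$
By continuation, $u$ exists and this bound holds up to time $T_*$, where $w=u-\tilde v$. All the assertions follow.
\end{proof}

\subsection{Proofs of the steering results}
\begin{proof}[Proof of Theorem \ref{steer1}]
Take $\sigma=1/\theta-1>p$, and use on the $m$-th period the probe level $\eps_m:=\max\{\eps e^{-\omega m},\delta^\theta\}$. Then $\delta\le\eps_m^{\sigma+1}$. On each period let $\tilde v$ be the solution with force $h$ and $\tilde v(t_m)=v(t_m)$, and define $r(t)=\re\tilde v(x_0,t)$. This signal does not depend on $u_0$ or $e$. By \eqref{lip}, $\|\tilde v-v\|\le C_0\eps_m\le\frac12$ on the period.

Let $d_m=\|u(t_m)-v(t_m)\|$. If $\|u(t_m)\|\le R+1$, then Lemma \ref{period} gives $d_{m+1}\le1$, and hence $\|u(t_{m+1})\|\le R+1$. So the solution is global, and
$$d_{m+1}\le\tfrac12e^{-\omega}d_m+(C_0+C_2)\eps_m,\qquad m\ge0.$$
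Summing a geometric series, we get $d_m\le Ce^{-\omega m}(d_0+\eps)+C\delta^\theta$. For $t\in[t_m,t_{m+1}]$ we have $m\ge t-1$, and the left-hand side of \eqref{main} is at most $C(d_m+\eps_m)$. This proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{steer2}]
Use the level $\eps$ on every period, and take $\tilde v=v$. Then $h(t+T_*)=h(t)$ and $K(t+T_*,s+T_*)=K(t,s)$. As before, Lemma \ref{period} applies on every period. It gives $d_{m+1}\le\frac12e^{-\omega}d_m+C_2\eps^{-\sigma}\delta$, and the estimate follows in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{global}]
We use the well-known $L^q$ estimate for free solutions (cf.\ \cite{DGL}). Multiply the equation by $|u|^{q-2}\bar u$, integrate and take the real part. If we write $u=\varrho e^{i\varphi}$ locally where $u\ne0$, the diffusion term becomes the integral of
$$\varrho^{q-2}\big(\lambda(q-1)|\nabla\varrho|^2+\lambda\varrho^2|\nabla\varphi|^2-\alpha(q-2)\varrho\nabla\varrho\cdot\nabla\varphi\big),$$
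which is nonnegative by \eqref{diss}. By H\"older's inequality, $I(t)=\|u(t)\|_{L^q}^q$ satisfies
$$I'\le q\gamma I-q\kappa|\Omega|^{-p/q}I^{1+p/q}.$$
Hence $I$ is bounded, and for $t\ge\frac12$ the bound is independent of $u(0)$.

Since $q>np/2$, the local $L^q$ theory \cite{Wei,SYY} gives $\|u(t+s)\|\le Cs^{-n/(2q)}$ for $0<s\le s_0$, where $C$ and $s_0$ depend only on a bound for $I(t)$. Therefore all free solutions are global, and there is $R_0$ such that they all satisfy $\|u(t)\|\le R_0$ for $t\ge1$. We apply no control on $[0,1]$, and then use Theorem \ref{steer1} with $R=R_0$.
\end{proof}

\begin{rem}
For $\delta>0$ the pair $h,K$ in Theorem \ref{steer1} is eventually periodic. For $\delta=0$ the gain $K$ and the probing frequencies grow exponentially, although the control itself decays.

The probing force cannot be omitted in general. Let $\Omega$ be a disc, $\alpha=\beta=0$ and $\gamma>\lambda\lambda_2$. Take a diameter through $x_0$, and extend the positive steady state of a half-disc by odd reflection. This is a nonzero steady state with $y\equiv0$ when $e=0$. Any feedback which returns $f=0$ for the zero signal leaves it in place. The same example shows that the node cannot identify an unknown target which is not probed.
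\end{rem}

\section{A lower bound for the accuracy}
In this section, we show that the threshold $1/(p+1)$ is not a defect of the controller \eqref{fb}. By a \emph{feedback} we now mean any map from signals $y$ to forces $f\in L^\infty_{\rm loc}([0,\infty);X)$ such that $f|_{[0,t]}$ depends only on $y|_{[0,t]}$. It may be nonlinear, depend on $\delta$, and act on all Fourier modes.

\begin{thm}\label{lower}
Assume \eqref{hidden}. There are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $T_0>0$. Consider any feedback for which the closed loop \eqref{CGLE}, \eqref{obs} with $u_0=0$ and $e=0$ has a global solution. Then every neighborhood of $0$ in $X$ contains an initial datum for which, with some error $|e|\le\delta$ and some $T_1\ge T_0$, a solution of the closed loop on $[0,T_1]$ satisfies
$$\|u(T_1)\|>c\,\delta^{1/(p+1)}.$$
In particular, \eqref{main} with $v=0$ cannot be achieved by any feedback if $\theta>1/(p+1)$.
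\end{thm}

\begin{proof}
Let $U$ be the global solution with zero datum and zero error, and let $f$ be its control. Put $\rho=c\,\delta^{1/(p+1)}$. We may assume that $\|U(t)\|\le\rho$ for $t\ge T_0$, since otherwise $U$ is the required solution. We construct a second solution $U+w$ with the same force $f$ which the feedback cannot distinguish from $U$.

Let $\mathcal A=(\lambda+i\alpha)\Delta+\gamma$, let $\Pi$ be the projection onto the unstable modes, and let $\Pi'=I-\Pi$. Choose $b>0$ with $2b\le\gamma-\lambda\lambda_j$ for all unstable modes. Then
$$\|e^{-t\mathcal A}\Pi\|\le Ce^{-2bt},\qquad\|e^{t\mathcal A}\Pi'\|\le C,\qquad t\ge0.$$
The equation for $w$ is
$$w_t=\mathcal Aw+\mathcal B(w),\qquad\mathcal B(w)=-(\kappa+i\beta)\big(\cN(U+w)-\cN(U)\big).$$

We first describe some values of $w(T_0)$ which can be reached from small data. The map $w(0)\mapsto w(T_0)$ is $C^1$ near $0$ in the real Banach space $X$. Its derivative $\Phi$ at $0$ has dense range. Indeed, a measure annihilating the range is the final value of a solution of the adjoint equation which lies in $L^2$ for $t<T_0$ and vanishes at $t=0$. The potential in that equation is bounded, so the solution is zero by backward uniqueness \cite{Ghi}, and so is the measure.

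We can therefore choose a linear map $\iota:\Pi X\to X$ with $\Phi\iota$ as close to the inclusion as we wish. By the inverse function theorem, the values $w(T_0)$ coming from small data in $\iota(\Pi X)$ contain a graph
$$\{\phi+\Gamma(\phi):\phi\in\Pi X\text{ small}\},$$
where $\Gamma$ takes values in $\Pi'X$, $\Gamma(0)=0$, and $\Gamma$ has Lipschitz constant at most one. The corresponding solutions $w$ tend to zero uniformly on $[0,T_0]$ as $\phi\to0$.

Normalize the eigenfunction in \eqref{hidden} by $\|\psi\|=1$. For large $T_1$, put
$$w_*(t)=3\rho\,e^{(t-T_1)\mathcal A}\psi,\qquad\|w\|_*=\sup_{T_0\le t\le T_1}e^{b(T_1-t)}\|w(t)\|.$$
On the ball $\|w-w_*\|_*\le\rho$, define $w\mapsto\tilde w$ by
\begin{align*}
\Pi\tilde w(t)&=w_*(t)-\int_t^{T_1}e^{(t-s)\mathcal A}\Pi\mathcal B(w(s))\,ds,\\
\Pi'\tilde w(t)&=e^{(t-T_0)\mathcal A}\Gamma(\Pi\tilde w(T_0))+\int_{T_0}^te^{(t-s)\mathcal A}\Pi'\mathcal B(w(s))\,ds.
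\end{align*}
On this ball $\|w\|_*\le4\rho$, and $\mathcal B$ has Lipschitz constant $C\rho^p$. Both integral operators are bounded for $\|\cdot\|_*$, uniformly in $T_0$ and $T_1$. In particular,
$$\|\Pi\tilde w(T_0)\|\le3\rho e^{-2b(T_1-T_0)}+C\rho^{p+1}e^{-b(T_1-T_0)}.$$
Take $T_1$ so large that $e^{-b(T_1-T_0)}\le\rho^p$ and that this bound places $\Pi\tilde w(T_0)$ in the domain of $\Gamma$. Then the map is well defined and has Lipschitz constant $C\rho^p$, and
$$\|\tilde w-w_*\|_*\le C_3\rho^{p+1}.$$
These constants do not depend on the feedback, $T_0$ or $T_1$. We choose $c$ so that $C_3c^{p+1}=1$. We then choose $\delta_0$ so small that the map is a contraction and $C_3\rho^p\le\frac12$.

The fixed point $w$ solves the equation on $[T_0,T_1]$, and $w(T_0)$ lies on the graph of $\Gamma$. Hence $w$ extends to a solution on $[0,T_1]$, which is arbitrarily small on $[0,T_0]$ when $T_1$ is large. Since $w_*(x_0,t)=0$ and $C_3\rho^{p+1}=\delta$, we get $|w(x_0,t)|\le\delta$ on all of $[0,T_1]$.

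With the error $e(t)=-\re w(x_0,t)$, the solution $u=U+w$ produces the same signal as $U$, and therefore receives the same control. It is thus a solution of the closed loop on $[0,T_1]$, and
$$\|u(T_1)\|\ge3\rho-\tfrac12\rho-\rho>\rho.\qedhere$$
\end{proof}

\end{document}
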